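# Bounds on Error Functionals over Perceptron Networks by Averaging over Rotations

Claude

*Autonomous unpublished manuscript*

The decrease of learning errors with the number $n$ of Heaviside perceptrons is considered. Kůrková (2008) bounded the minimal empirical error in an odd dimension $d$ by $c(d)\|h\|_{d,1,\infty}^2/n$, where $h$ interpolates the data, $\|h\|_{d,1,\infty}$ is the largest $\mathcal L^1$-norm of its partial derivatives of order $d$, and $c(d)\sim\frac{4\pi}{d}(\frac{e}{2\pi})^d$. A short, self-contained proof of this theorem is given. Averaging over rotations reduces its analytic part to the fundamental theorem of calculus, so that distributions, Green's functions, integral transforms, and density arguments are not needed. The proof works under a weaker decay assumption and gives the constant $\pi d\,(0.295)^d$, which is smaller than $\frac{4\pi}{d}(\frac{e}{2\pi})^d$ for every $d$. Attainment of the minimum of the expected error is also treated, and an example shows that it requires more than nondegeneracy of the measure.

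## 1 Introduction

In supervised learning, one looks for a network whose outputs are close in the mean square to observed data. When the network has one hidden layer of $n$ Heaviside perceptrons, it is natural to ask how small the error can be made and how the answer depends on the number $d$ of inputs. The main theorem of Kůrková (2008, theorem 5) answers this for odd $d$. If a sample $z$ is interpolated by a function $h$ of weakly controlled decay, then the minimum of the empirical error is at most

$$\frac{c(d)\,\|h\|_{d,1,\infty}^2}{n},\qquad\text{where}\quad c(d)\sim\frac{4\pi}{d}\Big(\frac{e}{2\pi}\Big)^d. \tag{1.1}$$

The original proof has three ingredients. Approximative compactness gives the existence of a minimum. The Maurey-Jones-Barron theorem (Pisier, 1981; Jones, 1992; Barron, 1993) bounds the minimum by a variational norm. An estimate of that norm is then quoted from Kainen, Kůrková, and Vogt (2007).

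The difficulty lies in the last ingredient, which rests on a representation of $h$ as an integral of perceptrons. Kůrková, Kainen, and Kreinovich (1997) obtained the representation for compactly supported functions by means of distributions. Kainen, Kůrková, and Vogt (2000, 2010) extended it using Green's functions for iterated Laplacians. Recent work derives such formulas from Fourier inversion of the Radon transform (see, e.g., Mao, Siegel, & Xu, 2024; He & Tian, 2026). That route is short for Schwartz functions, but a further approximation argument is needed to reach all the functions in the theorem. For instance, $(1+\|x\|^2)^{-1}$ has weakly controlled decay, yet for $d\ge3$ it is not integrable over any hyperplane.

Here we integrate the $d$th directional derivative of $h$ over a half-space and then average over rotations. This replaces $h$ by a radial function $F(\|x\|^2)$, for which the integral can be evaluated directly. Because only derivatives of the top order are integrated over half-spaces, the integral converges absolutely from the start. Sampling from it produces the required network.

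Several ideas are borrowed. The representation is an equivalent form of the one just cited. Reduction to radial functions is the method of mean values of Funk, Radon, and Helgason, and the closest earlier result of this kind is Helgason's inversion formula with ordinary derivatives (see Rubin, 2012, equation 1.2). The sampling argument is Maurey's, and the constant is estimated by the standard passage from spherical to gaussian moments. The contribution is the direct calculation, valid at once for the whole class of functions, and the constant it leads to. None of the cited theorems is used in the proofs.

Section 2 fixes the notation. In section 3, the representation is proved and networks are drawn from it. Section 4 estimates the constant and completes the proof of the main theorem. Section 5, which is independent of that proof, concerns attainment of the minimum of the expected error. Section 6 contains a discussion.

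## 2 Error Functionals and Regularity of Data

Let $\vartheta$ be the characteristic function of $[0,\infty)$. For $X\subseteq\mathbb R^d$, we write $span_nH_d(X)$ for the set of functions on $X$ of the form

$$f(x)=\sum_{i=1}^n a_i\,\vartheta(\omega_i\cdot x+b_i),\qquad a_i,b_i\in\mathbb R,\quad \omega_i\in S^{d-1}.$$

The uniform probability measure on the unit sphere $S^{d-1}$ is denoted by $\sigma$, and the derivative in the direction $\omega$ by $D_\omega$. For vectors, $\|.\|$ is the Euclidean norm and $\|.\|_1$ is the $l^1$-norm.

A sample $z=\{(u_i,v_i)\in X\times\mathbb R\mid i=1,\dots,m\}$ determines the empirical error

$$\mathcal E_z(f)=\frac1m\sum_{i=1}^m(f(u_i)-v_i)^2.$$

A probability measure $\rho$ on $X\times Y$, with $X$ and $Y\subset\mathbb R$ compact, determines the expected error $\mathcal E_\rho(f)=\int(f(x)-y)^2d\rho$. Let $\rho_X$ be the marginal measure on $X$, and let $f_\rho(x)$ be the conditional mean of $y$ given $x$ (the regression function). Expanding the square gives

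$$\mathcal E_\rho(f)-\mathcal E_\rho(f_\rho)=\int_X(f-f_\rho)^2\,d\rho_X. \tag{2.1}$$

We denote by $\mathcal W_d$ the set of all $h\in\mathcal C^d(\mathbb R^d)$ such that $D^\alpha h$ tends to zero at infinity for $0\le|\alpha|<d$ and

$$\|h\|_{d,1,\infty}=\max_{|\alpha|=d}\int_{\mathbb R^d}|D^\alpha h(y)|\,dy<\infty.$$

*Weakly controlled decay* is defined in the same way, except that the derivatives of order $d$ must be $o(\|x\|^{-d-1-\varepsilon})$ for some $\varepsilon>0$. This makes them integrable, so every function of weakly controlled decay belongs to $\mathcal W_d$.

## 3 Networks Drawn from an Integral Representation

For odd $d=2k+1$, set

$$\kappa_d=(-\pi)^k\,\frac{(2k)!}{k!},\qquad B_d=\frac1{|\kappa_d|}\int_{S^{d-1}}\|\omega\|_1^d\,d\sigma(\omega).$$

The following estimate holds for all probability measures, and so it serves both error functionals.

**Theorem 1.** *Let $d$ be odd, $h\in\mathcal W_d$, and $\mu$ be a Borel probability measure on $\mathbb R^d$. For every positive integer $n$, there exists $f\in span_nH_d(\mathbb R^d)$ with*

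$$\int(f-h)^2\,d\mu\le\frac{B_d^2\,\|h\|_{d,1,\infty}^2}{2n}.$$

We first establish the representation from which $f$ will be drawn.

**Proposition 1.** *For $d=2k+1$, every $h\in\mathcal W_d$, and every $x\in\mathbb R^d$,*

$$\int_{S^{d-1}}\int_{\mathbb R^d}D_\omega^dh(y)\,\vartheta(\omega\cdot(x-y))\,dy\,d\sigma(\omega)=\kappa_d\,h(x). \tag{3.1}$$

**Proof.** By translation, we may take $x=0$. Denote the left-hand side by $I$. It converges absolutely because $\|h\|_{d,1,\infty}<\infty$. Average $h$ over the orthogonal group, with its invariant probability measure:

$$\bar h(y)=\int_{O(d)}h(Qy)\,dQ.$$

By the chain rule, $\bar h\in\mathcal W_d$. As $\bar h$ is radial, $\bar h(y)=F(\|y\|^2)$, where $F$ is continuous on $[0,\infty)$, is of class $\mathcal C^d$ on $(0,\infty)$, and satisfies $F(0)=h(0)$.

The first column of $Q$ has distribution $\sigma$. Take it for $\omega$ in $I$, substitute $Qy$ for $y$, and write $y=(t,\xi)\in\mathbb R\times\mathbb R^{2k}$. Integrating first in $Q$ and then in $t$, we get the absolutely convergent integrals

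$$I=\int_{\mathbb R^{2k}}\int_{-\infty}^0\partial_t^{2k+1}\bar h(t,\xi)\,dt\,d\xi=\int_{\mathbb R^{2k}}\partial_t^{2k}\bar h(0,\xi)\,d\xi. \tag{3.2}$$

For $k=0$, this is the statement. For $k\ge1$ and $\xi\ne0$, comparison of the Taylor coefficients of $t^{2j}$ in $\bar h(t,\xi)=F(\|\xi\|^2+t^2)$ gives

$$\partial_t^{2j}\bar h(0,\xi)=\frac{(2j)!}{j!}\,F^{(j)}(\|\xi\|^2),\qquad 0\le j\le k. \tag{3.3}$$

In particular, $F,\dots,F^{(k)}$ tend to zero at infinity. So for $1\le j\le k$ and $s>0$ (and also for $s=0$ if $j=1$), polar coordinates give

$$\int_{\mathbb R^2}F^{(j)}(s+\|\eta\|^2)\,d\eta=\pi\int_s^\infty F^{(j)}(r)\,dr=-\pi F^{(j-1)}(s)$$

whenever the left-hand side converges absolutely. By Fubini's theorem, we may apply this to the $k$ factors of $\mathbb R^{2k}=\mathbb R^2\times\dots\times\mathbb R^2$ in turn. Equations 3.2 and 3.3 then yield

$$I=\frac{(2k)!}{k!}\int_{\mathbb R^{2k}}F^{(k)}(\|\xi\|^2)\,d\xi=\frac{(2k)!}{k!}(-\pi)^kF(0)=\kappa_d\,h(0).\qquad\square$$

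**Proof of Theorem 1.** Let $w(\omega,y)=D_\omega^dh(y)/\kappa_d$ and $V=\iint|w|\,dy\,d\sigma$. The absolute values of the coefficients in the expansion of $D_\omega^d=(\omega\cdot\nabla)^d$ sum to $\|\omega\|_1^d$. Hence

$$V\le B_d\,\|h\|_{d,1,\infty}.$$

If $V=0$, then $h=0$ by equation 3.1, and we take $f=0$. Otherwise, choose $(\omega,y)$ at random with density $|w|/V$ and put

$$Z(x)=V\operatorname{sgn}(w(\omega,y))\,\vartheta(\omega\cdot(x-y)).$$

By equation 3.1, $\mathbb EZ(x)=h(x)$ for every $x$. The density is invariant under $\omega\mapsto-\omega$, and the event $\omega\cdot(x-y)=0$ has probability zero, so $\mathbb EZ(x)^2=V^2/2$. The mean $f$ of $n$ independent copies of $Z$ therefore belongs to $span_nH_d(\mathbb R^d)$ and satisfies

$$\mathbb E\int(f-h)^2\,d\mu=\frac1n\int\operatorname{Var}Z(x)\,d\mu(x)\le\frac{V^2}{2n}.$$

At least one realization of $f$ obeys the same bound. $\square$

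## 4 Dependence on the Number of Variables

It remains to estimate the number $B_d$. The inequality $\|\omega\|_1\le\sqrt d$ and Stirling's formula give at once

$$B_d\le \frac{d^{d/2}}{|\kappa_d|}\sim(\pi d)^{1/2}\Big(\frac e{2\pi}\Big)^{d/2}.$$

This is the asymptotic constant stated by Kainen et al. (2007). Its square exceeds the expression for $c(d)$ in equation 1.1 by the factor $d^2/4$, so the theorem as printed in Kůrková (2008) needs a sharper estimate than the one quoted in its proof. The next proposition supplies it.

**Proposition 2.** *For every odd positive integer $d$,*

$$\frac{B_d^2}{2}\le\pi d\,(0.295)^d<\frac{4\pi}{d}\Big(\frac e{2\pi}\Big)^d.$$

**Proof.** Let $g$ be a standard gaussian vector in $\mathbb R^d$. Its direction has distribution $\sigma$ and is independent of its length, and $\mathbb E\|g\|^d=2^{d/2}(d-1)!/\Gamma(d/2)$. Since $|\kappa_d|=(4\pi)^k\,\Gamma(d/2)/\sqrt\pi$,

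$$B_d=\frac{\mathbb E\|g\|_1^d}{|\kappa_d|\,\mathbb E\|g\|^d}=\frac{2\pi\,\mathbb E\|g\|_1^d}{(8\pi)^{d/2}\,(d-1)!}.$$

For $r\ge0$, we have $r^d\le(d/e)^de^r\le d!\,e^r/\sqrt{2\pi d}$. Apply this to $r=\lambda\|g\|_1$ with $\lambda>0$. By independence of the coordinates, $\mathbb Ee^{\lambda\|g\|_1}=(2e^{\lambda^2/2}\Phi(\lambda))^d$, where $\Phi$ is the standard normal distribution function. Thus

$$\frac{B_d^2}2\le\pi d\left(\frac{e^{\lambda^2}\Phi(\lambda)^2}{2\pi\lambda^2}\right)^d.$$

For $\lambda=0.8$, the bounds $e^{0.64}<1.9$ and $\Phi(0.8)<0.79$ make the fraction smaller than $0.295$. The second inequality follows from $(d/2)^2\le e^{d/e}$ and $0.295\,e^{1/e}<0.43<e/(2\pi)$. $\square$

We now obtain the main theorem of Kůrková (2008), with its asymptotic constant valid as a bound in each odd dimension.

**Theorem 2.** *Let $m,n$ be positive integers, $d$ be odd, $X\subseteq\mathbb R^d$, and $z=\{(u_i,v_i)\in X\times\mathbb R\mid i=1,\dots,m\}$. Then $\mathcal E_z$ attains its minimum over $span_nH_d(X)$. If $h(u_i)=v_i$ for all $i$, where $h$ has weakly controlled decay or, more generally, $h\in\mathcal W_d$, then*

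$$\min_{f\in span_nH_d(X)}\mathcal E_z(f)\le\pi d\,(0.295)^d\,\frac{\|h\|_{d,1,\infty}^2}{n}\le\frac{4\pi}{d}\Big(\frac e{2\pi}\Big)^d\,\frac{\|h\|_{d,1,\infty}^2}{n}.$$

**Proof.** The values of a perceptron at $u_1,\dots,u_m$ form a vector in the finite set $\{0,1\}^m$. Hence the vectors $(f(u_1),\dots,f(u_m))$ with $f\in span_nH_d(X)$ form a finite union of linear subspaces of $\mathbb R^m$. This set is closed, so it contains a point nearest to $(v_1,\dots,v_m)$, and the minimum is attained. The bounds follow from theorem 1 with $\mu=\frac1m\sum_{i=1}^m\delta_{u_i}$ and from proposition 2. $\square$

Taking $\mu=\rho_X$ instead and using equation 2.1, we get the counterpart for the expected error.

**Corollary 1.** *If $d$ is odd and $f_\rho$ agrees $\rho_X$-almost everywhere with some $h\in\mathcal W_d$, then for every positive integer $n$,*

$$\inf_{f\in span_nH_d(X)}\mathcal E_\rho(f)-\mathcal E_\rho(f_\rho)\le\pi d\,(0.295)^d\,\frac{\|h\|_{d,1,\infty}^2}{n}.$$

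## 5 Attainment of the Minimum of the Expected Error

The existence argument for $\mathcal E_z$ in theorem 2 works in every dimension. Kůrková (2008, theorem 2(ii)) states that $\mathcal E_\rho$ also attains its minimum whenever $\rho$ is nondegenerate, that is, positive on all nonempty open sets. In this generality, the statement fails.

**Proposition 3.** *There is a nondegenerate probability measure $\rho$ on $[-1,1]^2\times\{-1,1\}$ such that $\mathcal E_\rho$ has no minimum over $span_nH_2([-1,1]^2)$ for any $n\ge1$.*

**Proof.** Let $\rho_X$ be the mean of the uniform distributions on the square and on the segment $[-1,1]\times\{0\}$. Define

$$\phi(x)=\lim_{j\to\infty}\tfrac12\,\vartheta(x_2+x_1/j),$$

and give $y=\pm1$ the conditional probabilities $(1\pm\phi(x))/2$. Then $\rho$ is nondegenerate and $f_\rho=\phi$. By equation 2.1 and bounded convergence, a minimizer $f$ would equal $\phi$ almost everywhere with respect to $\rho_X$.

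As $f$ is piecewise constant, its jump $f(t,0+)-f(t,0)$ would then be $0$ for almost all $t\in(0,1)$ and $\frac12$ for almost all $t\in(-1,0)$. But apart from finitely many $t$, only perceptrons whose boundary is the line $x_2=0$ contribute to this jump, and their contribution does not depend on $t$. $\square$

The obstruction is mass on a hyperplane. Without it, the minimum exists. This follows from results of Kainen, Kůrková, and Vogt (2003, 2020). We include a brief direct proof, which borrows from the earlier of those papers the use of the closed range of a linear map.

**Proposition 4.** *Let $d,n$ be positive integers and $X\subset\mathbb R^d$, $Y\subset\mathbb R$ be compact. If $\rho_X$ vanishes on every hyperplane, then $\mathcal E_\rho$ attains its minimum over $span_nH_d(X)$.*

**Proof.** Write a minimizing sequence as $f_j=a_j\cdot G_j$, where $a_j\in\mathbb R^n$ and $G_j:X\to\{0,1\}^n$ is a vector of perceptrons. As $X$ is bounded, the biases can be taken in a fixed bounded interval. After passing to a subsequence, the parameters of $G_j$ converge to those of some $G$. For each $x$ outside the $n$ limiting hyperplanes, $G_j(x)=G(x)$ for all large $j$.

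Let $P=\{p\in\{0,1\}^n\mid\rho_X(G=p)>0\}$. For $p\in P$, we have $\rho_X(G_j=p)\to\rho_X(G=p)>0$ and

$$(a_j\cdot p)^2\,\rho_X(G_j=p)\le\int f_j^2\,d\rho_X.$$

The right-hand side is bounded by equation 2.1, so the vectors $(a_j\cdot p)_{p\in P}$ converge along a further subsequence. The linear map $a\mapsto(a\cdot p)_{p\in P}$ has closed range, so their limit is the image of some $a\in\mathbb R^n$. Thus $f_j\to a\cdot G$ almost everywhere, and $a\cdot G$ is a minimizer by Fatou's lemma. $\square$

## 6 Discussion

We have derived the bound 1.1 from one calculus identity, one variance computation, and an estimate of a gaussian moment. The existence of the empirical minimum needs only the closedness of a finite union of subspaces. The derivatives of order $d$ need only be integrable, and the base of the exponential factor drops from $e/(2\pi)\approx0.433$ to $0.295$. We do not claim that this base is optimal.

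Variational norms are bypassed. The intermediate bounds in terms of these norms (Kůrková, 2008, theorem 4) come from the same sampling step, applied to finite sums $\sum_i w_ig_i$ of perceptrons with $V=\sum_i|w_i|$ and $\operatorname{Var}Z\le V^2$, and then extended to limits of such sums. That is Maurey's argument unchanged.

Like the original theorem, ours is restricted to odd $d$. In the proof of proposition 1, the restriction has a simple source: the boundary of a half-space then has even dimension, so it splits into planes, and integration over each plane removes exactly one derivative of $F$.
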